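# A Short Proof of Hidden Convexity under Distorted Expectations with Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Li and Mao proved that a worst-case distorted expectation does not change when the distortion function is replaced by its convex envelope. Their theorem assumes that the cost is concave in the random vector, and that the ambiguity set is given by a mean, a convex support and convex moment inequalities. If the distortion function is left-continuous and the convexified problem attains a finite value, it also provides a common worst-case distribution whose cost quantiles are constant wherever the envelope is linear. We give a short proof of both assertions in the same generality. Two worst-case values can be compared by comparing the distortion functions only at the points where one of them bends. Moving these points slightly to the left then handles all discontinuities at once. The main tools are Jensen's inequality and monotone convergence. We also recover the companion theorem for fixed mean and covariance, for distortion functions that vanish near zero.

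**Keywords:** Distributionally robust optimization, distortion risk measure, convex envelope, worst-case distribution.

## 1 Introduction

A decision maker often knows only that the distribution $F$ of a random vector $\vec X$ belongs to some ambiguity set $\mathcal F$. If the attitude towards risk follows the dual theory of Yaari (1987), distributionally robust optimization leads to the problem

$$\min_{\vec w\in\mathcal W}\ \sup_{F\in\mathcal F}\ \rho_h^F(f(\vec w,\vec X)),\tag{1.1}$$

where $f$ is a cost function and $\rho_h$ is the expectation distorted by $h$. Many important distortion functions are non-convex, and some, such as that of Value-at-Risk, are discontinuous.

Theorem 3.4 of Cai et al. (2020) reveals a hidden convexity in (1.1). For concave costs, and for ambiguity sets described by a mean, a convex support and convex moment inequalities, $h$ may be replaced by its convex envelope $h_{\rm cx}$. Related results had been obtained for Value-at-Risk by Zymler et al. (2013), and for linear costs by Zhu and Shao (2018) and Cornilly and Vanduffel (2019). The proof of Cai et al. (2020) has three long parts:

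1. It describes the set $\{h\ne h_{\rm cx}\}$ for discontinuous $h$, extending a lemma of Brighi and Chipot (1994).
2. It reduces the convexified problem to distributions with suitably flat cost quantiles, by rearrangement inequalities and repeated merging of atoms.
3. It modifies distributions near the jumps of $h$, first for finitely many jumps and then for countably many.

The closest later work is Pesenti et al. (2025). They isolate the operation of averaging over quantile intervals, which they call concentration, and their results cover non-monotone distortion functions in one dimension as well as concave costs of random vectors. Their approach avoids the second part above. It still describes the set where the distortion function differs from its envelope (their Proposition 1), and it needs a separate approximation at the jumps. Recent work on Wasserstein-type ambiguity sets also treats the jumps individually (Y. Liu et al. (2026), P. Liu et al. (2026)).

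Our proof needs none of the three parts. Let $K$ be the set of points where $h_{\rm cx}$ bends. Averaging over the gaps of $K$ shows that it would suffice to have $h\le h_{\rm cx}$ on $K$. This can fail at a jump of $h$, but a single chord shows that

$$h(\lambda t)\le h_{\rm cx}(t)\qquad\text{for all } t\in K \text{ and } 0<\lambda<1 .$$

We therefore use $\lambda K$ in place of $K$, compensate by placing mass $1-\lambda$ at the mean, and let $\lambda\uparrow1$. The equality of the two values follows with no distinction between continuous and discontinuous $h$, or between finite and infinite values.

The averaging step is not new. It is the ironing of Myerson (1981) (see also Kleiner et al. (2021)), and both Cai et al. (2020) and Pesenti et al. (2025) combine it with Jensen's inequality. Replacing a piece of an envelope by a chord is also standard; see, for example, Li et al. (2026, Appendix B.8). Our contribution is the rescaling argument, together with the observation that the one-sided inequality above can replace the description of $\{h\neq h_{\rm cx}\}$. We use the monotonicity of $h$ throughout, and so do not recover the non-monotone results of Pesenti et al. (2025).

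Section 2 recalls distortion risk measures. Section 3.1 contains the whole proof of the main theorem, and Section 3.2 deduces the version with fixed covariance. Section 4 concludes. Section 5 is an appendix with a supplementary result that Section 3 does not rely on.

## 2 Distortion Risk Measures and Their Basic Properties

**Definition 2.1.** A *distortion function* is a non-decreasing map $h:[0,1]\to[0,1]$ with $h(0)=h(0+)=0$ and $h(1-)=h(1)=1$. For a random variable $Y$ with values in $[-\infty,\infty)$, put $F_Y(y)=\mathbb P(Y\le y)$ and

$$\rho_h(Y)=\int_0^\infty\big(1-h(F_Y(y))\big)\,dy-\int_{-\infty}^0h(F_Y(y))\,dy.\tag{2.1}$$

We read $\infty-\infty$ as $-\infty$, so a distribution for which (2.1) would be undefined does not contribute to a supremum. The following properties are immediate from (2.1).

- **(P1)** If $Z\le Y$ a.s., then $\rho_h(Z)\le\rho_h(Y)$. Also, $\rho_h(Y+c)=\rho_h(Y)+c$ for $c\in\mathbb R$.
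- **(P2)** If two distortion functions satisfy $h\le k$ *on the range of* $F_Y$, then $\rho_h(Y)\ge\rho_k(Y)$.

Write $\mathrm{VaR}_\alpha(Y)=\inf\{y:F_Y(y)\ge\alpha\}$. After enlarging the probability space if necessary, every real random variable $Y$ equals $q(U)$ a.s., where $q(\alpha)=\mathrm{VaR}_\alpha(Y)$ and $U$ is uniform on $(0,1)$ (Rüschendorf (2009, Proposition 2.1)).

We need the quantile representation only for a *continuous* distortion function $k$. For any non-decreasing $q:(0,1)\to[-\infty,\infty)$,

$$\rho_k(q(U))=\int_0^1q\,dk.\tag{2.2}$$

Indeed, let $W$ have distribution function $k$. Since $\{q\le y\}$ is an initial segment of $(0,1)$, we have $\mathbb P(q(W)\le y)=k(\mathbb P(q(U)\le y))$. The two integrals in (2.1) are therefore $\mathbb E[q(W)^+]$ and $\mathbb E[q(W)^-]$.

**Definition 2.2.** The *convex envelope* $h_{\rm cx}$ of a distortion function $h$ is the pointwise supremum of all non-decreasing convex functions $[0,1]\to[0,1]$ that lie below $h$. It is itself such a function.

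## 3 Tightness of the Convex Envelope

Throughout, we fix the decision $\vec w$, write $f(\vec x)=f(\vec w,\vec x)$, and assume that $f:\mathbb R^d\to\mathbb R$ is concave. We abbreviate $g=h_{\rm cx}$.

### 3.1 The Case of Convex Support and Moment Bounds

Let $G\subseteq\mathbb R^d$ be a convex Borel set, and let $\mathcal G$ be any family of convex functions $\mathbb R^d\to\mathbb R$. The ambiguity set is

$$\mathcal F_{\vec m,\mathcal G}=\Big\{F:\ \mathbb E_F[\vec X]=\vec m,\quad F(G)=1,\quad \mathbb E_F[\phi(\vec X)]\le0\ \text{ for all }\phi\in\mathcal G\Big\}.$$

We assume that it is non-empty, as there is otherwise nothing to prove. A random vector is *feasible* if its distribution belongs to this set. For a distortion function $k$, put

$$V(k)=\sup_{F\in\mathcal F_{\vec m,\mathcal G}}\rho_k^F(f(\vec X)).$$

Let $\mathcal F^{h_{\rm cx}}_{\vec m,\mathcal G}$ consist of those $F\in\mathcal F_{\vec m,\mathcal G}$ for which $\alpha\mapsto\mathrm{VaR}^F_\alpha(f(\vec X))$ is constant on every open interval where $h_{\rm cx}$ is affine.

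We use Jensen's inequality in the following form (Dudley (2002, Theorem 10.2.6)). If an integrable vector $\vec X$ lies a.s. in $G$, then $\mathbb E[\vec X]\in G$, and $\phi(\mathbb E[\vec X])\le\mathbb E[\phi(\vec X)]$ for every convex $\phi$.

We first describe the averaging. Let $C\subseteq[0,1]$ be closed and contain $0$ and $1$. Its *gaps* are the components of $[0,1]\setminus C$, which form a countable family of open intervals. Given a feasible $\vec X$, write $f(\vec X)=q(U)$ as in Section 2. For each gap $I$, set

$$\vec X^*=\mathbb E[\vec X\mid U\in I]\ \text{ on }\{U\in I\},\qquad \bar q=\frac1{|I|}\int_Iq(u)\,du\ \text{ on } I.\tag{3.1}$$

Elsewhere keep $\vec X^*=\vec X$ and $\bar q=q$. Finally, put $Z=\bar q(U)$. Since $f$ lies below an affine function, $q^+$ is integrable, so $\bar q$ is well defined with values in $[-\infty,\infty)$.

**Lemma 3.1.** *The vector $\vec X^*$ is feasible, $Z\le f(\vec X^*)$ a.s., and $F_Z$ takes its values in $C$. Let $h$ and $k$ be distortion functions such that $k$ is continuous, $k$ is affine on each gap of $C$, and $h\le k$ on $C$. Then*

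$$\rho_h(f(\vec X^*))\ \ge\ \rho_h(Z)\ \ge\ \rho_k(Z)\ \ge\ \rho_k(f(\vec X)).\tag{3.2}$$

*In particular, $V(h)\ge V(k)$.*

*Proof.* Jensen's inequality on each event $\{U\in I\}$ shows that $\vec X^*$ is feasible and that $Z\le f(\vec X^*)$. The function $\bar q$ is non-decreasing and constant on each gap. Hence the initial segment $\{\bar q\le y\}$ cannot end inside a gap, which means that $F_Z(y)\in C$.

The first two inequalities in (3.2) now follow from (P1) and (P2). By (2.2), the third is trivial if $\int q^-\,dk=\infty$. Otherwise, note that on each gap $I$ the measure $dk$ is a constant multiple of Lebesgue measure, so $\int_I\bar q\,dk=\int_Iq\,dk$. Summing over the gaps and adding the integral over $C$ gives $\int\bar q\,dk=\int q\,dk$. $\square$

Let $K$ be what remains of $[0,1]$ after removing every open interval $(a,b)\subseteq[0,1]$ on which $g$ is affine. Then $K$ is closed and contains $0$ and $1$. On each gap of $K$ the function $g$ is locally affine, and hence affine.

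**Lemma 3.2.** *The envelope $g$ is a continuous distortion function, and*

$$h(s)\le g(t)\qquad\text{whenever } t\in K \text{ and } 0\le s<t.\tag{3.3}$$

*Proof.* We have $g(0)=0$. Being convex and non-decreasing, $g$ is continuous on $[0,1)$. For $b<1$, the function $t\mapsto h(b)(t-b)^+/(1-b)$ lies below $h$, and hence below $g$. Thus $g(1-)\ge h(1-)=1$, which proves the first claim.

Suppose that $h(s)>g(t)$ for some $s<t$. Then $t<1$, and by continuity $g(b)\le h(s)$ for some $b\in(t,1]$. Replace $g$ on $[s,b]$ by its chord. The new function is convex and non-decreasing. It still lies below $h$, because on $[s,b]$ it is at most $g(b)\le h(s)$. By the maximality of $g$, the chord coincides with $g$ on $[s,b]$. Hence $t\notin K$. $\square$

We can now prove Theorem 3.4 of Cai et al. (2020).

**Theorem 3.3.** *Let $h$ be any distortion function, and let $f(\vec w,\vec x)$ be concave in $\vec x$. For every $\vec w$,*

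$$\sup_{F\in\mathcal F_{\vec m,\mathcal G}}\rho_h^F(f(\vec w,\vec X))=\sup_{F\in\mathcal F_{\vec m,\mathcal G}}\rho_{h_{\rm cx}}^F(f(\vec w,\vec X)).\tag{3.4}$$

*If $h$ is left-continuous and the right-hand supremum is finite and attained, then some distribution in $\mathcal F^{h_{\rm cx}}_{\vec m,\mathcal G}$ attains both suprema.*

*Proof.* **Equality of the values.** Since $g\le h$, we have $V(h)\le V(g)$. For the converse, fix $0<\lambda<1$ and put

$$k(t)=g(\min\{t/\lambda,1\}),\qquad C=\lambda K\cup\{1\}.$$

Then $k$ is a continuous distortion function that is affine on each gap of $C$. By (3.3), $h(\lambda t)\le g(t)=k(\lambda t)$ for $t\in K\setminus\{0\}$. As $h$ and $k$ agree at $0$ and $1$, we have $h\le k$ on $C$. Lemma 3.1 gives $V(h)\ge V(k)$.

By (P1), we may assume that $f(\vec m)=0$. Take $F\in\mathcal F_{\vec m,\mathcal G}$, and let $\Phi$ be the distribution function of the cost under $F$. The point mass $\delta_{\vec m}$ belongs to $\mathcal F_{\vec m,\mathcal G}$ by Jensen's inequality, and hence so does $\lambda F+(1-\lambda)\delta_{\vec m}$. Under this mixture the cost has distribution function $\lambda\Phi(y)+(1-\lambda)\mathbf 1_{\{y\ge0\}}$. Therefore

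$$V(h)\ge V(k)\ge\int_0^\infty\Big(1-g\big(\min\{\Phi(y)+\lambda^{-1}-1,\,1\}\big)\Big)dy-\int_{-\infty}^0g(\Phi(y))\,dy.$$

As $\lambda\uparrow1$, the first integrand increases to $1-g(\Phi(y))$, while the second integral does not depend on $\lambda$. Monotone convergence gives $V(h)\ge\rho_g^F(f(\vec X))$. Taking the supremum over $F$ proves (3.4).

**Attainment.** If $h$ is left-continuous, then (3.3) gives $h\le g$ on $K$, so Lemma 3.1 applies with $k=g$ and $C=K$. Let $\vec X$ attain $V(g)$, and put $Y=f(\vec X^*)$. By (3.2),

$$V(g)\ge\rho_g(Y)\ge\rho_h(Y)\ge\rho_g(Z)\ge\rho_g(f(\vec X))=V(g).$$

Thus $\vec X^*$ attains both suprema.

It remains to check that the quantiles of $Y$ are flat. Since $\rho_g(Y)=\rho_g(Z)$ is finite, the non-negative right-continuous function $g(F_Z)-g(F_Y)$ has integral zero, and so it vanishes. Fix $y$ and write $s=F_Y(y)$ and $t=F_Z(y)$, so that $s\le t$, $t\in K$ and $g(s)=g(t)$.

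If $s<t$, then convexity gives $g(t)=g(s)\le(s/t)g(t)$, so $g(t)=0$ and $(0,t)$ is a gap of $K$. By (3.1), $Y$ is constant on $\{U<t\}$. Up to null sets, this event equals $\{Z\le y\}$ and hence contains $\{Y\le y\}$. This forces $s=0$.

In either case $F_Y(y)\in K$. Consequently the set $\{y:F_Y(y)\ge\alpha\}$, and with it $\mathrm{VaR}_\alpha(Y)$, does not change as $\alpha$ ranges over a gap of $K$. $\square$

**Remark 3.4.** Finiteness is part of the meaning of "attainable" in Cai et al. (2020); see their equation (6.42). Section 5 shows that the last assertion of Theorem 3.3 also holds when the attained value is $+\infty$.

**Example 3.1.** (Value-at-Risk) Let $h(t)=\mathbf 1_{\{t\ge\alpha\}}$ with $0<\alpha<1$. Then $g(t)=(t-\alpha)^+/(1-\alpha)$ and $K=\{0,\alpha,1\}$, and the inequality $h\le g$ fails at $\alpha$. After rescaling, $C=\{0,\lambda\alpha,\lambda,1\}$, and both $h$ and $k$ take the values $0,0,1,1$ on this set. Here $\rho_k$ is the Range Value-at-Risk between the levels $\lambda\alpha$ and $\lambda$.

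### 3.2 The Case of Prescribed Mean and Covariance

Let $\mathcal F_{\vec m,\Sigma}$ be the set of distributions on $\mathbb R^d$ with mean $\vec m$ and covariance matrix $\Sigma\succeq0$. The next result is Theorem 3.7 of Cai et al. (2020). The mixture in our proof comes from their Proposition 3.6.

**Theorem 3.5.** *Let $h$ be a distortion function that vanishes on $(0,\varepsilon)$ for some $\varepsilon>0$, and let $f(\vec w,\vec x)$ be concave in $\vec x$. Then (3.4) holds with $\mathcal F_{\vec m,\Sigma}$ in place of $\mathcal F_{\vec m,\mathcal G}$.*

*Proof.* Let $V^=$ denote worst-case values over $\mathcal F_{\vec m,\Sigma}$. Let $V$ denote worst-case values over the distributions with mean $\vec m$ and covariance $\preceq\Sigma$. This larger set is $\mathcal F_{\vec m,\mathcal G}$ with $G=\mathbb R^d$ and the constraint functions $(\vec z^\top(\vec x-\vec m))^2-\vec z^\top\Sigma\vec z$, $\vec z\in\mathbb R^d$.

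Let $h_+$ be the right-continuous version of $h$. Its envelope is continuous by Lemma 3.2, and $h_+(s)\le h(t)$ for $s<t$. That envelope therefore lies below $h$, and so it equals $g$. By Theorem 3.3,

$$V^=(h)\le V^=(g)\le V(g)=V(h_+).$$

It suffices to show that $V^=(h)\ge V(h_+)$. Let $F$ have mean $\vec m$ and covariance $\Sigma_F\preceq\Sigma$, and let $\Phi$ be the distribution function of the cost under $F$. For $0<\lambda<1$, let $N_\lambda$ be the normal distribution with mean $\vec m$ and covariance $(\Sigma-\lambda\Sigma_F)/(1-\lambda)$. Then $\lambda F+(1-\lambda)N_\lambda\in\mathcal F_{\vec m,\Sigma}$, and under this mixture the distribution function of the cost is at most $\Phi_\lambda=\lambda\Phi+1-\lambda$. Hence

$$V^=(h)\ge\int_0^\infty\big(1-h(\Phi_\lambda(y))\big)\,dy-\int_{-\infty}^0h(\Phi_\lambda(y))\,dy.$$

The second integral is finite once $1-\lambda<\varepsilon$, and $h(\Phi_\lambda)$ decreases to $h_+(\Phi)$ as $\lambda\uparrow1$. Monotone convergence gives $V^=(h)\ge\rho^F_{h_+}(f(\vec X))$. $\square$

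## 4 Conclusion

For concave costs under a mean constraint and convex support and moment constraints, hidden convexity rests on two elementary facts. Averaging reduces a comparison of worst-case values to a comparison on the set where one distortion function bends. At a point where the envelope bends, its value is at least every value of $h$ strictly to the left. A rescaling of the probability axis connects the two facts, so the jumps of $h$ never have to be located.

## 5 Appendix

The following result removes the finiteness condition from Theorem 3.3. It also yields Proposition 3.2 of Cai et al. (2020), which says that the convexified problem may be restricted to $\mathcal F^{h_{\rm cx}}_{\vec m,\mathcal G}$ without changing its value or its attainability.

**Proposition 5.1.** *In the setting of Section 3.1, for every feasible $\vec X$ there is a vector $\vec X^\circ$ with distribution in $\mathcal F^{h_{\rm cx}}_{\vec m,\mathcal G}$ such that $\rho_g(f(\vec X^\circ))\ge\rho_g(f(\vec X))$. If $h$ is left-continuous, then also $\rho_h(f(\vec X^\circ))\ge\rho_g(f(\vec X))$.*

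*Proof.* Construct $\vec X^*$ and $Z=\bar q(U)$ by (3.1) with $C=K$. Let $\mathcal S$ be the set of distributions of integrable vectors $\vec X'$ such that

- (a) $\mathbb E[\phi(\vec X')]\le\mathbb E[\phi(\vec X)]$ for every convex $\phi:\mathbb R^d\to\mathbb R$;
- (b) $\mathbb P(f(\vec X')<y)\le\mathbb P(Z<y)$ for every $y\in\mathbb R$.

The distribution of $\vec X^*$ belongs to $\mathcal S$. Taking $\phi(\vec x)=(\|\vec x\|-n)^+$ in (a) shows that $\mathcal S$ is uniformly integrable. It is therefore tight, and its weak limits have mean $\vec m$. Condition (a) passes to weak limits because each $\phi$ is an affine function plus a non-negative continuous one. Condition (b) does so because $\{f<y\}$ is open. By Prokhorov's theorem, $\mathcal S$ is weakly compact.

Let $\vec X^\circ$ minimize the finite, lower semicontinuous functional $\mathbb E[\psi(\vec X')]$ over $\mathcal S$, where $\psi(\vec x)=\sqrt{1+\|\vec x\|^2}$. Strassen (1965) shows that (a) implies the existence of a coupling with $\vec X^\circ=\mathbb E[\vec X\mid\vec X^\circ]$. Jensen's inequality for the conditional distributions gives $\vec X^\circ\in G$ a.s. Together with (a), this shows that $\vec X^\circ$ is feasible.

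Write $f(\vec X^\circ)=r(U')$ as in Section 2, and apply (3.1) to $\vec X^\circ$ with $C=K$. By (b), $r\ge\bar q$ a.e. Since $\bar q$ is constant on the gaps, also $\bar r\ge\bar q$ a.e. By Jensen's inequality, the averaged vector therefore satisfies (a) and (b). As $\psi$ is strictly convex, minimality forces $\vec X^\circ$ to be a.s. constant on $\{U'\in I\}$ for each gap $I$. The monotone function $r$ is thus constant on each gap, so the distribution of $\vec X^\circ$ belongs to $\mathcal F^{h_{\rm cx}}_{\vec m,\mathcal G}$.

Finally, (b) and (3.2) give $\rho_g(f(\vec X^\circ))\ge\rho_g(Z)\ge\rho_g(f(\vec X))$. If $h$ is left-continuous, then $h\le g$ on $K$, and in the same way $\rho_h(f(\vec X^\circ))\ge\rho_h(Z)\ge\rho_g(f(\vec X))$. $\square$
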